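# Bayesian Network Classifiers and Logistic Regression: A Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network classifier whose canonical structure is perfect is known to define the same conditional distributions as a logistic regression model. We give a short, self-contained proof. The network parameters are written down by the chain rule, and one cancellation shows that they depend on the right variables. The proof needs no factorization theorem, no lemma on the structure of perfect graphs, and no transfer of normalizing factors between tables. We also show that perfectness is necessary.

**Keywords:** Bayesian network classifiers, logistic regression, perfect DAGs, chain rule

## 1. Introduction

A Bayesian network classifier scores each class by a product of table entries. Logistic regression with indicator covariates does the same, but its tables need not sum to one. Roos, Wettig, Grünwald, Myllymäki and Tirri (2005, Theorem 3) showed that the two models nevertheless coincide when the canonical form of the network is *perfect*. Such classifiers can therefore be trained by unconstrained concave maximization. In this paper we give a simpler proof of their theorem, for any number of classes and feature values, and with the class allowed to have parents.

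Section 2 defines conditional Bayesian network models and the canonical form. Section 3 puts the logistic model in the same notation. Section 4 proves the equivalence (Theorem 1) and compares the proof with earlier ones. It also states a converse (Theorem 2), which answers a question left open by Roos et al. The converse is proved in the Appendix and plays no part in the proof of Theorem 1.

Several proofs of the equivalence are known. Wettig et al. (2003) construct the network parameters by recursively correcting the logistic ones. Roos et al. (2005) treat the logistic weights as an unnormalized joint distribution, an idea we keep, and then cite a factorization theorem from Lauritzen (1996). The shortest direct argument we know, and the closest to ours, is that of Guo, Wilkinson and Schuurmans (2005, Section 6). They normalize the tables from the bottom up, compensating each change in another table. Our contribution is the observation that no compensation has to be arranged: since all tables are positive, a marginal can be written as a *quotient* of tables, and this suffices.

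## 2. Bayesian Network Classifiers

### 2.1. Notation

Let $\mathcal B$ be a directed acyclic graph (DAG) on variables $X_0,\dots,X_M$, where $X_i$ has values $1,\dots,n_i$. The class variable is $X_0$, and its children are $X_1,\dots,X_m$. The *family* of $X_i$ consists of $X_i$ and its parent set $\mathbf{Pa}_i$. Two nodes are *adjacent* if an arc joins them.

A *table* for $X_i$ is a strictly positive function of the values of its family. It is a *probability table* if it sums to one over $x_i$ for every configuration of the parents.

A function of $\mathbf x=(x_0,\dots,x_M)$ is *free of* $x_a$ if changing $x_a$ alone never changes its value. If a function is free of each variable outside some set, it is a function of that set, because we can change the other variables one at a time.

### 2.2. Conditional Models

A positive function $F$ determines the conditional distribution

$$
[F](x_0\mid x_1,\dots,x_M):=\frac{F(x_0,x_1,\dots,x_M)}{\sum_{x_0'}F(x_0',x_1,\dots,x_M)} .
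$$

We have $[F]=[G]$ exactly when $F/G$ is free of $x_0$.

The *conditional Bayesian network model* $\mathcal M^{\mathcal B}$ consists of all $[\theta_0\cdots\theta_M]$, where $\theta_i$ is a probability table for $X_i$. Strict positivity is part of the definition given by Roos et al. The tables with $i>m$ are free of $x_0$, so

$$
\mathcal M^{\mathcal B}=\bigl\{[\theta_0\cdots\theta_m]:\ \theta_i\text{ is a probability table for }X_i\bigr\}. \tag{1}
$$

**Definition 1.** (Roos et al., 2005) Keep only $X_0$, its parents, its children and their parents, with the arcs among these nodes. Then join every two non-adjacent parents of $X_0$, without creating a cycle. The result is the *canonical structure* $\mathcal B^*$.

Any acyclic choice of the new arcs will do, for example one that follows a topological order of $\mathcal B$. No parent of $X_0,\dots,X_m$ is deleted, and no new arc touches any of $X_0,\dots,X_m$. Hence *the families containing $X_0$ are the same in $\mathcal B$ and $\mathcal B^*$*, namely those of $X_0,\dots,X_m$.

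## 3. The Corresponding Logistic Regression Model

Let $y_1,\dots,y_k$ be real functions of $(x_1,\dots,x_M)$. The *logistic regression model* with these covariates consists of the distributions

$$
\Bigl[\exp\sum_{s=1}^k\beta_{x_0,s}\,y_s\Bigr],\qquad \beta\in\mathbb R^{n_0k}. \tag{2}
$$

The model $\mathcal M_L^{\mathcal B}$ has one group of covariates for each $i=0,\dots,m$. Group $i$ consists of the indicators of all configurations of $(\{X_i\}\cup\mathbf{Pa}_i)\setminus\{X_0\}$. If this set is empty, the group is the constant $1$.

Exactly one indicator in each group is nonzero. Group $i$ therefore contributes to the exponent a single unconstrained coefficient, selected by the values of the family of $X_i$. Its exponential is an arbitrary table for $X_i$, and so

$$
\mathcal M_L^{\mathcal B}=\bigl\{[f_0\cdots f_m]:\ f_i\text{ is a table for }X_i\bigr\}. \tag{3}
$$

## 4. Theoretical Results

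### 4.1. The Condition on the Network

**Definition 2.** (Lauritzen, 1996) A DAG is *perfect* if any two parents of the same node are adjacent. In other words, no family contains two non-adjacent nodes.

**Example 1.** In naive Bayes and tree-augmented naive Bayes, each feature has as parents the class and at most one other feature. The class is adjacent to every feature, so these graphs are perfect. The graph $X_0\to X_1\leftarrow X_2$ is its own canonical structure and is not perfect. ◇

### 4.2. Main Result

**Theorem 1.** (Roos et al., 2005) *If $\mathcal B^*$ is perfect, then $\mathcal M^{\mathcal B}=\mathcal M_L^{\mathcal B}$.*

*Proof.* By (1) and (3), $\mathcal M^{\mathcal B}\subseteq\mathcal M_L^{\mathcal B}$. For the other inclusion, let $F=f_0\cdots f_m$ be a product of tables. We work in $\mathcal B^*$, where the $f_i$ are still tables. Order its nodes so that parents precede children, and write $j\succ i$ if $X_j$ comes after $X_i$. For each node $X_i$, let $S_i$ be the sum of $F$ over all later variables, and put

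$$
\theta_i:=\frac{S_i}{\sum_{x_i}S_i}. \tag{4}
$$

Then $\theta_i$ is positive, sums to one over $x_i$, and is free of the later variables. The first denominator in (4) is a constant $Z$, each further denominator is the preceding numerator, and the last numerator is $F$. Hence

$$
\prod_j\theta_j=\frac FZ\qquad\text{and}\qquad S_i=\frac{f_0\cdots f_m}{\prod_{j\succ i}\theta_j}. \tag{5}
$$

We claim that each $\theta_i$ is a function of the family of $X_i$. Otherwise, take the last $X_i$ for which this fails, and let $\theta_i$ depend on a variable $X_a$ outside that family. Then $X_a$ precedes $X_i$ and is not its parent, so the two are non-adjacent, and by perfectness no family contains both. By the choice of $i$, every factor $f_j$ or $1/\theta_j$ of $S_i$ in (5) is a function of one family. The factors that depend on $x_a$ are therefore free of $x_i$, and they cancel in (4). So $\theta_i$ is free of $x_a$, a contradiction.

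Thus $\theta_0,\dots,\theta_m$ are probability tables for $\mathcal B$, and the other $\theta_j$ are free of $x_0$. By (5) and (1), $[F]=[\theta_0\cdots\theta_m]\in\mathcal M^{\mathcal B}$. □

The proof is constructive, since (4) gives the network parameters explicitly. Our second result, proved in the Appendix, shows that the hypothesis cannot be weakened. We know of no earlier proof of it.

**Theorem 2.** *Let every variable have at least two values. If $\mathcal B^*$ is not perfect, then $\mathcal M^{\mathcal B}$ is not a logistic regression model for any choice of covariates.*

### 4.3. Comparison with Earlier Proofs

Summing a variable out of a product of tables creates a new factor on its parents. The earlier arguments have to find a place for this factor.

Roos et al. leave this step to a cited theorem: on a perfect DAG, a distribution factorizes over cliques if and only if it factorizes into conditional probability tables (Lauritzen, 1996). The usual proof of that theorem deletes a terminal node and shows that the marginal has a clique factorization on the smaller graph. Lorenzin and Zanasi (2025, Theorem 9.1) give a categorical version of this kind of elimination.

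The renormalization arguments of Wettig et al. and Guo et al. move the new factor into another table. To obtain Theorem 1 in this way, one needs three facts:

1. In a perfect DAG, every nonempty parent set lies within the family of an earlier node, whose table can receive the factor.
2. Each transfer preserves the conditional distribution.
3. The transfers can be ordered so that none disturbs a table already normalized.

The proof above uses neither the factorization theorem nor these facts. It never alters a table, and it applies perfectness once, in the words of Definition 2. The quotient in (5) already expresses each marginal as a product of functions of families. Its individual factors may still involve variables that have been summed out, but this does no harm to the cancellation. That is why no factorization on a smaller graph has to be found.

The ingredients are classical. Equations (4) and (5) are the chain rule. The cancellation is the one behind Markov blankets in stochastic simulation (Pearl, 1987). Arguing from the last node is shared with the earlier proofs. The saving is in the proof only: for computing the tables, bottom-up renormalization is more efficient than evaluating the sums in (4) directly.

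## 5. Conclusions

For perfect canonical structures, the equivalence of Bayesian network classifiers and logistic regression follows from the chain rule and one cancellation. The simplification comes from the strict positivity built into both models, which lets us divide by tables instead of rearranging them. When every variable has at least two values, no other structure gives a logistic regression model.

## Appendix: Proof of Theorem 2

Number the children of $X_0$ so that $X_0,X_1,\dots,X_m$ follow a topological order of $\mathcal B$. Part I locates a missing arc. Part II produces a distribution that $\mathcal M^{\mathcal B}$ would contain if it were a logistic model. Part III shows that the missing arc excludes this distribution.

*Part I.* We find indices $b\in\{0,\dots,m\}$, $a\notin\{b,\dots,m\}$ and $i\in\{1,\dots,m\}$ such that

$$
X_a,X_b\in\mathbf{Pa}_i\qquad\text{and}\qquad X_a\notin\mathbf{Pa}_b. \tag{6}
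$$

Suppose first that some node $X_a\ne X_0$ of $\mathcal B^*$ is not adjacent to $X_0$. By Definition 1 it is a parent of some child $X_i$ of $X_0$, and we take $b=0$.

Otherwise, every node of $\mathcal B^*$ other than $X_0$ is a parent or a child of $X_0$. Take two non-adjacent nodes with a common child $X_i$ in $\mathcal B^*$. Neither is $X_0$, and they are not both parents of $X_0$, so at least one is a child of $X_0$. Call that one $X_b$, choosing the larger index if both are children, and call the other $X_a$. Since $X_0\to X_b\to X_i$ and $\mathcal B^*$ is acyclic, $X_i$ is neither $X_0$ nor a parent of $X_0$. So it is a child of $X_0$, and (6) holds.

In both cases $a\neq0$.

*Part II.* Suppose that $\mathcal M^{\mathcal B}$ is a logistic regression model. Adding parameter vectors in (2) shows that if it contains $[F]$ and $[G]$, then it contains $[FG]$.

Let $p$ be a positive, non-uniform distribution on the values of $X_i$. Define another by $p'(t)=\kappa/p(t)$, where $\kappa^{-1}=\sum_t1/p(t)$. The inequality between the harmonic and arithmetic means gives $\lambda:=n_i^2\kappa<1$.

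Let $F$ be a product of probability tables for $X_0,\dots,X_m$ that are all uniform, except that $X_i$ has distribution $p$ whenever $x_0=x_a=x_b=1$. This is allowed because $X_0,X_a,X_b\in\mathbf{Pa}_i$. Define $G$ in the same way from $p'$. Then $FG$ is a constant multiple of

$$
w:=\lambda^{\mathbf I[x_0=x_a=x_b=1]},
$$

where $\mathbf I$ is the indicator function. Hence $[w]\in\mathcal M^{\mathcal B}$.

*Part III.* By (1), there are probability tables with $\theta_0\cdots\theta_m=wg$, where $g$ is positive and free of $x_0$. Sum this equation over $x_m,x_{m-1},\dots,x_{b+1}$, in that order. Each summation removes the last table on the left, and $w$ is free of all these variables. We obtain

$$
\theta_0\cdots\theta_b=wh,
$$

with $h$ positive and free of $x_0$. Divide this equation at $x_0=1$ by the same equation at $x_0=2$, and write $r_j:=\theta_j|_{x_0=1}\big/\theta_j|_{x_0=2}$.

If $b=0$, the result is

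$$
r_0=\lambda^{\mathbf I[x_a=1]}.
$$

If $b>0$, it is $r_0\cdots r_b=\lambda^{\mathbf I[x_a=x_b=1]}$. Since $r_0,\dots,r_{b-1}$ are free of $x_b$, this gives

$$
\frac{r_b|_{x_b=1}}{r_b|_{x_b=2}}=\lambda^{\mathbf I[x_a=1]}.
$$

In either case the left side is free of $x_a$, because $X_a$ is outside the family of $X_b$. The right side is not, because $\lambda\ne1$ and $n_a\ge2$. This contradiction proves the theorem. □
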